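# THE INCONSISTENCY OF BIC AND BAYESIAN CONTEXT TREE MODELS

Claude

*Autonomous unpublished manuscript*

A context tree selected from a sample, together with estimated transition probabilities, defines a Markov chain whose stationary law serves as an estimate of the source. We show that this estimate need not recover even the letter frequencies. For a generic ergodic source, and for a generic Bernoulli source, the chains fitted by BIC almost surely have every stationary process as a limit point. For a generic ergodic source the Bayesian posterior wanders in the same way, whatever positive prior weights are given to the trees. The posterior of context tree weighting already fails for a random walk with a hidden two-state drift. We also show that both methods are consistent for positive sources with exponentially fading memory, and that refitting on the finite-state closure of the tree makes BIC consistent for all ergodic sources.

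## 1. Introduction.

A context tree [16] on the alphabet $A=\{0,\dots,m-1\}$, $m\ge2$, is given by a finite set of words, the *internal nodes*, that contains all suffixes of its members. Its *leaves* are the remaining words whose proper suffixes are all internal. We identify the tree with its set $T$ of leaves. Every infinite past ends in exactly one leaf, so rows of probabilities $\theta(\cdot|s)$, $s\in T$, define a Markov chain. The full tree $A^k$ gives the chains of order $k$.

Let $N(w)$ count the occurrences of $w$ in the sample $x_1^n$, and put $N_s=\sum_bN(sb)$. The maximum likelihood at $s$ and the Dirichlet$(a,\dots,a)$ mixture likelihood are

$$\mathrm{ML}(s)=\prod_b\Big(\frac{N(sb)}{N_s}\Big)^{N(sb)},\qquad \mathrm{KT}(s)=\frac{\prod_b(a)_{N(sb)}}{(ma)_{N_s}},\tag{1.1}$$

where $(a)_j=a(a+1)\cdots(a+j-1)$ and $a>0$ is fixed. With $\mathrm{ML}_T=\prod_{s\in T}\mathrm{ML}(s)$, the BIC tree is

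$$\hat T=\arg\min_T\big(-\log \mathrm{ML}_T+\kappa|T|\log n\big).\tag{1.2}$$

The customary constant is $\kappa=(m-1)/2$, but we allow any $\kappa>0$. The *BIC fit* $\hat P_n$ is the stationary law of the chain on $\hat T$ with rows $N(sb)/N_s$, taken to be uniform when $N_s=0$. If the minimizer or the stationary law is not unique, any choice may be made.

The Bayesian method gives the trees prior weights $p_T$ and the rows independent Dirichlet$(a,\dots,a)$ laws. A letter whose observed past is too short to end in a leaf gets probability $1/m$. If there are $u_T$ such letters, then $u_T\le|T|$, and the marginal likelihood is $\mathrm{KT}_T=m^{-u_T}\prod_{s\in T}\mathrm{KT}(s)$. We write $\Pi_n$ for the posterior and $P_\theta$ for the stationary law of a chain drawn from it. The standard weights come from a *branching prior*, which splits each node independently with probability $\rho\in(0,1/m]$. This is the prior of context tree weighting [19, 20] and of Bayesian context trees [11], taken here without a depth bound.

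Csiszár and Shields [4] proved that BIC finds the order of a Markov chain with no prior bound, whereas its Bayesian counterpart fails at the uniform i.i.d. process. They remarked that a real source rarely belongs to any candidate class, and they pointed to context trees as a finer family of models. We ask whether the selected context tree model converges to the source when the source is only assumed to be ergodic. Simulation from a fitted model, and inference about its long-run behavior, depend on this.

Weak convergence is metrized by $\Delta(P,P')=\sum_{k\ge1}2^{-k}\|P_k-P'_k\|$, where $P_k$ is the $k$-block law and the total variation distance takes values in $[0,1]$. The BIC fit is *consistent* at $Q$ if $\Delta(\hat P_n,Q)\to0$ almost surely. The posterior is consistent if $\int\Delta(P_\theta,Q)\,d\Pi_n\to0$ almost surely.

A property is *generic* if it holds outside a set of the first category. For ergodic sources this refers to the weak topology. For B-processes (Bernoulli processes), which are the $\bar d$-limits of mixing Markov chains, it refers to the complete metric $\bar d$; see [18]. Our main result is the following.

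**THE INCONSISTENCY THEOREM.** (i) *For a generic ergodic source, and also for a generic B-process, almost surely*

$$\liminf_n\Delta(\hat P_n,P)=0\quad\text{for every stationary }P.$$

(ii) *Let $p_T>0$ for all $T$. For a generic ergodic source, almost surely*

$$\liminf_n\int\Delta(P_\theta,P)\,d\Pi_n=0\quad\text{for every stationary }P.$$

*Both assertions remain true if only trees of depth at most $d_n$ are admitted, for any given $d_n\to\infty$.*

Thus neither a rapidly decreasing prior nor a slowly growing depth bound restores consistency. The estimation problem itself is solvable, since block frequencies converge for every ergodic source, and B-processes can even be estimated in $\bar d$ [13].

The cause is that a tree can forget part of the past at one step and consult it again later. Suppose that two long-lasting regimes can each end only after a certain word. The selected tree keeps track of the regime, but it pools the two ending probabilities, because separating them gains little likelihood. The pooling can move nearly all the stationary mass into the rarer regime.

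Earlier consistency results include the following.

1. Csiszár and Talata [5] proved, for every ergodic source and depth bound $o(\log n)$, that the BIC tree is eventually correct down to any fixed depth. Garivier [9] removed the bound for finite trees. These results do not concern the fitted stationary law.
2. Bühlmann and Wyner [3] and Ferrari and Wyner [7] obtained consistency of chains fitted by the Context algorithm, under positivity and mixing assumptions.
3. Kontoyiannis [10] and Papageorgiou and Kontoyiannis [14] studied the limiting posterior when the maximal depth is fixed.

Category arguments for Bayesian inconsistency go back to Freedman [8]; see also [6]. For i.i.d. data, weak consistency holds throughout the Kullback–Leibler support of the prior [17]. Part (ii) shows that the analogous condition on divergence rates is insufficient, since these priors satisfy it at every ergodic source.

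For the standard prior, failure occurs at a very simple source. Let $m\ge3$, and let $S_t=\pm1$ be a Markov chain that changes sign with probability $\alpha$. Put $X_t=X_{t-1}+Y_t \pmod m$. Given the signs, the steps $Y_t$ are independent and equal 1 or 2, with probabilities $(1+\delta S_t)/2$ and $(1-\delta S_t)/2$. Call a word *legal* if all its steps are 1 or 2, and let $\mathcal W_k$ be the set of legal words of length $k$. The stationary law $Q$ of $X$ has $Q(\mathcal W_k)=1$.

**THE HIDDEN DRIFT THEOREM.** *Let $0<\alpha,\delta\le0.01$. For every branching prior there is a constant $C$ such that, almost surely,*

$$\limsup_n\int P_\theta(\mathcal W_k)\,d\Pi_n\le C(0.7)^k,\qquad k\ge1.$$

*In particular, the posterior is inconsistent. Moreover, the fraction of time that $P_\theta$ spends at leaves occurring in the sample tends to zero in posterior probability.*

Two positive results mark the limits of these phenomena. Call a source *positive with exponential memory* if its conditional probabilities $g(b|y)$ given the infinite past are bounded away from zero, and if for some $\lambda<1$ they differ by $O(\lambda^k)$ on pasts that share their last $k$ letters. Hidden Markov sources with positive parameters are examples.

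**THE CONSISTENCY THEOREM.** *The BIC fit, and the posterior of every branching prior, are consistent at each positive source with exponential memory.*

The *finite-state closure* of a tree [12] is obtained by making every subword of an internal node internal. Let $\bar P_n$ be the stationary law fitted on the closure of $\hat T$, with the sample read cyclically.

**THE CLOSURE THEOREM.** *For every ergodic source $Q$, $\bar P_n\to Q$ almost surely.*

We do not know whether part (ii) of the inconsistency theorem extends to generic B-processes, or whether the hidden drift theorem has a binary analogue.

The paper is arranged as follows.

1. Section 2 proves the inconsistency theorem. The selected tree is located in Section 2.1, and its stationary law is computed in Section 2.2.
2. Section 3 proves the hidden drift theorem by comparing the rates at which a posterior chain leaves and re-enters the observed contexts.
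3. Sections 4 and 5 prove the two positive results. The Appendix contains standard estimates.

Throughout, $C$ denotes a constant independent of $n$, which may change from line to line.

## 2. Proof of the inconsistency theorem.

Fix a stationary $P$ and $0<\varepsilon<1/2$. We construct sources with two *modes*, $i=0,1$. In mode $i$ the source emits blocks

$$0\;i\;z\;i\;0\;1^L\;e.\tag{2.1}$$

In mode 0 the *fillers* $z$ are independent, with a finitely supported law $\mu$. In mode 1 the filler is a fixed word $z_1$. We require that no word $izi$ contain $1^L$, where $L\ge3$. The last letter $e$ is normally 0. A last letter $e=1$ is called a *switch*, and it changes the mode.

Let $O_i$ be the stationary process that stays in mode $i$ forever, and let $\ell_i$ be its mean block length. Let $b_0$ be the largest block length in mode 0, let $\gamma$ be the smallest positive transition probability of $O_0$, and put $r=\gamma^{2b_0}/2$. We require

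$$|z_1|\ge2b_0,\qquad \ell_0\le\varepsilon r\ell_1,\qquad \Delta(O_1,P)\le\varepsilon.\tag{2.2}$$

This can be arranged for every large $L$ and every $\mu$. Indeed, periodic processes are weakly dense [15], so some word $y$ ending in 0 generates a periodic process within $\varepsilon/2$ of $P$. For $L>|y|$, take $z_1$ to be a high power of $y$.

Put $J=\sqrt{\log n}$. Let $Q_n$ be the stationary source in which a block ends in a switch with probability $\ell_0J/((1-\varepsilon)n)$ in mode 0, and $\ell_1J/(\varepsilon n)$ in mode 1. Then

$$Q_n\to O:=(1-\varepsilon)O_0+\varepsilon O_1$$

weakly. The word $01^L$ marks the block boundaries, so both $Q_n$ and $O$ are Markov of order $D=3\ell_1$.

The sample $x_1^n$ will be drawn from $Q_n$. With probability tending to one it has $(1+o(1))J$ switches of each kind, at distance at least $\sqrt n$ from one another and from both ends. We work on this event.

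Let $\mathcal L$ be the set of words occurring in possible two-sided sequences with at most one switch. Call $w$ *heavy* if $O(w)>0$, *light* if it lies in $\mathcal L$ but is not heavy, and *absent* otherwise. By the law of large numbers, for each fixed word,

$$N(w)/n\to O(w)\ \ (w\text{ heavy}),\qquad N(w)/J\to c_w>0\ \ (w\text{ light})\tag{2.3}$$

in probability. A fixed absent word does not occur once $n$ is large.

We need three successively stronger properties of a tree.

- It is *exact* if, under $O$, the law of the next letter given the past depends only on the leaf. In that case an *error* is a letter $b$ following a heavy leaf $s$ with $O(b|s)=0$. Every switch is an error.
- It is *clean* if it is exact and no other errors are possible in sequences with at most one switch. The tree $A^D$ is clean.
- It is *pooled* if it is clean and the same leaf $s_*$ precedes the switch in all such sequences.

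**PROPOSITION 1.** *There is a finite set $\mathcal F$ of pooled trees such that $\hat T\in\mathcal F$ with probability tending to one. If $\mu$ is a point mass and all $p_T>0$, then $\mathcal F$ can be chosen so that also $\Pi_n(\mathcal F)>1-\varepsilon$ with probability tending to one.*

**PROPOSITION 2.** *Fix a pooled tree, and give it either the empirical rows or rows drawn from its posterior. With probability tending to one, every stationary law of the resulting chain is within $4\varepsilon$ of $P$.*

To deduce the theorem, let $\Delta_n$ denote $\Delta(\hat P_n,P)$ in case (i) and $\int\Delta(P_\theta,P)\,d\Pi_n$ in case (ii). It is a function of $x_1^n$, so the set

$$G(P,j)=\{Q:\ E_Q\Delta_n<1/j\text{ for some }n\ge j\}$$

is weakly open among stationary laws. The propositions give $E_{Q_n}\Delta_n\le6\varepsilon$ for large $n$. Hence $Q_n\in G(P,j)$ for large $n$ if $6\varepsilon<1/j$.

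With $L$ large and $\mu$ a point mass, $O_0$ can approximate any stationary law, just as $O_1$ does. Therefore $G(P,j)$ is weakly dense.

For density in $\bar d$, let $Q^*$ be a mixing Markov chain. Obtain a filler by drawing from $Q^*$ a word of length $M$ or $M+1$, with equal probabilities, and replacing every $(L-1)$st letter by 0. Then $Q_n$ is a mixing Markov chain. Given the positions of the mode-0 fillers, couple each filler, before the replacements, to a single copy of $Q^*$. The usual Markov coupling makes a bounded expected number of disagreements per filler. Thus

$$\bar d(Q_n,Q^*)\le\varepsilon+(L-1)^{-1}+O(L/M).$$

So in case (i) the B-processes in $G(P,j)$ form a $\bar d$-open dense set.

Now intersect the sets $G(P,j)$ over $j$ and over a countable dense set of laws $P$. For $Q$ in the intersection, Fatou's lemma gives $\liminf\Delta_n=0$ almost surely for those $P$, and hence for all $P$. The ergodic laws form a dense $G_\delta$ among the stationary laws [15], so the theorem follows. A depth bound $d_n\to\infty$ changes nothing, because all the competing trees used below have bounded depth.

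### 2.1. Proof of Proposition 1.

Two lemmas reduce the problem to finitely many trees. The first uses a $\log\log n$ bound per leaf, in the spirit of [9].

**LEMMA 1.** *With probability tending to one, $|\hat T|\le m^D$.*

PROOF. Let $T'$ be a tree refining $A^D$. Let $q_{T'}$ be the product of the true conditional probabilities of the letters counted at its leaves. For $s\in T'$ and $p=Q_n(b|s)\in(0,1)$, put

$$f_{s,b}(v)=N(sb)\log\frac vp+(N_s-N(sb))\log\frac{1-v}{1-p}.$$

Relative entropy is at most the sum of its binary versions, so

$$\log(\mathrm{ML}_{T'}/q_{T'})\le\sum_{s,b}\max_vf_{s,b}(v).$$

Consider the grid consisting of $p$ and the points $p\pm2^{-j}\in[0,1]$ with $2^{-j}\ge n^{-2}/2$. The function $f_{s,b}$ is concave and vanishes at $p$. Thus some grid point attains half its maximum, unless the maximizer is within $n^{-2}$ of $p$. In that case the maximum is at most 1, because $p$ and $1-p$ are at least $1/n$.

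For fixed $b$, $T'$ and grid points $v_s$, the variable $\exp\sum_sf_{s,b}(v_s)$ has mean one. There are at most $4^M$ trees with $M$ leaves, and at most $(C\log n)^M$ choices of grid points for each. Markov's inequality at level $(\log n)^{2M}$ shows that, with probability tending to one,

$$\log(\mathrm{ML}_{T'}/q_{T'})\le C|T'|\log\log n\quad\text{for all }T'.$$

The letters not counted by $T'$ lie among the first $|T'|$. Their probabilities are bounded below, except for switches. These contribute $O(J\log n)$ in all, and they arise only if $|T'|\ge\sqrt n$. Hence

$$\log q_{T'}\le\log q_{A^D}+C|T'|\le\log\mathrm{ML}_{A^D}+C|T'|.$$

Take for $T'$ the common refinement of $\hat T$ and $A^D$. Refinement cannot decrease $\mathrm{ML}$, so (1.2) yields

$$\kappa(|\hat T|-m^D)\log n\le C(|\hat T|+m^D)\log\log n.$$

This proves the lemma. □

**LEMMA 2.** *Let $\mu$ be a point mass, and let $T|D$ denote $T$ truncated at depth $D$. With probability tending to one, $\mathrm{KT}_T\le\mathrm{KT}_{T|D}$ for all $T$.*

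PROOF. Let $w\in A^D$ be internal in $T$. The leaves of $T$ divide the letters following $w$ into classes. Regard each letter without a leaf as a class by itself; its factor $1/m$ is its KT probability. We must show that merging these classes does not decrease the product of their KT probabilities.

If $w$ is always followed by the same letter, this holds because $(a+j)/(ma+j)$ increases with $j$. The only other words are the two heavy words ending in $01^L$. Each is followed by order $n$ zeros and $O(J)$ ones, so $-\log\mathrm{KT}(w)=O(\log^2n)$.

For such a $w$, the *main class* is that of the leaf on the periodic past ending in $w$. Any other visited leaf below $w$ reaches back to the latest switch, which is the first disagreement with that past. It therefore occurs at most once between consecutive switches. So every other class has at most $3J$ members.

Suppose that there are $j$ other nonempty classes. If $j\ge n^{1/3}$, the product is at most $m^{-j}\le\mathrm{KT}(w)$.

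If $j<n^{1/3}$, the main class still has order $n$ members. It also contains every switch following $w$. Otherwise the earlier letters following $w$ in the same sojourn would lie outside it too, in at least $\sqrt n/C$ distinct classes. Thus the other classes consist of zeros. Adding one of them to the main class multiplies the KT probability of the latter by at least $(1-CJ/n)^{3J}\ge1/2$, and removes a factor of at most $1/m$. □

PROOF OF PROPOSITION 1 COMPLETED. Lemma 2 gives $\Pi_n(T)\le p_T/p_*$, where $p_*$ is the least prior weight of a tree of depth at most $D$. By this bound and Lemma 1, it suffices to show that each fixed tree that is not pooled loses to some fixed tree, by a logarithmic margin tending to infinity in probability.

If $T$ is not exact, (2.3) shows that $\log\mathrm{ML}_T$ falls below $\log\mathrm{ML}_{A^D}$ by order $n$. By (A.1), the same holds for $\log\mathrm{KT}$.

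If $T$ is exact and makes $e_T$ errors in the sample, then

$$\log\mathrm{ML}_T=\Lambda-e_T\log n+o_P(\log n),\tag{2.4}$$

where $\Lambda$ does not depend on $T$. To see this, note that light leaves contribute $O(J)$, and errors contribute $-e_T\log n+O_P(J\log J)$. For heavy $sb$, a martingale variance bound gives $N(sb)=N_sO(b|s)+O_P(\sqrt n)$. By Taylor expansion, these terms contribute $\sum N(sb)\log O(b|s)+O_P(J)$. The last sum is the same for any two exact trees up to $O(J)$, since their predictions agree except near switches and near the start. This proves (2.4).

When $\mu$ is a point mass, the rows $O(\cdot|s)$ at heavy leaves are deterministic. Since $(a)_N/(ma)_N$ has order $N^{-a(m-1)}$, (1.1) gives

$$\log\mathrm{KT}_T=\log\mathrm{ML}_T-a(m-1)h_T\log n+o_P(\log n),\tag{2.5}$$

where $h_T$ is the number of heavy leaves.

An exact tree that is not clean makes order $J$ more errors than $A^D$, and loses by order $J\log n$. Finally, if $T$ is clean but not pooled, then $01^L$ is internal. Pruning at this node leaves a clean tree with fewer leaves and fewer heavy leaves. By (2.4) and (2.5), the pruned tree wins by order $\log n$. □

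### 2.2. Proof of Proposition 2.

The rows at absent leaves are either uniform or distributed according to the prior. We may take them to be independent of $n$ and condition on them; they are strictly positive. By (2.3), the rows $\theta$ converge in probability to limits $\theta^0$. At heavy leaves $\theta^0(b|s)=O(b|s)$. At light leaves $\theta^0(b|s)>0$ exactly when $sb\in\mathcal L$.

Put $\eta=\theta(1|s_*)$, which has order $J/n$. Every other error at a heavy leaf has count zero, and hence has probability $0$ or $O_P(1/n)$. Passing to subsequences, we may assume that $\theta\to\theta^0$ and that these other probabilities are $o(\eta)$.

View the chain on $A^k$, where $k$ exceeds both $D$ and the depth of $T$. Under $\theta^0$, the supports $\mathcal C_0,\mathcal C_1$ of $O_0,O_1$ are disjoint irreducible closed classes.

**LEMMA 3.** *Under $\theta^0$ there is no other closed class. After a switch from $\mathcal C_0$, the chain is absorbed in $\mathcal C_1$ with probability at least $r$.*

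PROOF. Given any state, let $y$ be its longest suffix in $\mathcal L$. Choose an occurrence of $y$ in a possible sequence with at most one switch and with no switch after $y$. Append the letters that follow this occurrence. At every stage, the longest suffix in $\mathcal L$ is $y$ followed by the appended letters.

If the current leaf is longer than this suffix, it is absent, and the next letter has positive probability. Otherwise the leaf is light or heavy, and the next letter again has positive probability, in the heavy case because $T$ is clean. The path eventually enters $\mathcal C_0\cup\mathcal C_1$. This proves the first assertion.

For the second, follow the deterministic sequence of mode-1 blocks after the switch. Every occurrence of a light word contains the switch, and the word determines its position. Namely, the switch ends the run $1^{L+1}$ if the word contains that run, and ends the initial run of ones if it does not. A light leaf on our path therefore determines the next letter, except possibly when that letter is the first mode letter of the new block. There the leaf either contains the old mode letter, or is shared equally by the two kinds of switch. Light leaves thus contribute a total factor of at least $1/2$.

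At a heavy leaf the required letter has probability at least $\gamma$, and it has probability 1 if the leaf occurs under $O_1$. After $2b_0$ steps the second case always holds. Indeed, a leaf not containing the switch occurs under $O_1$. A leaf containing it includes $2b_0$ consecutive letters without $1^L$, so it cannot occur under $O_0$. The whole path therefore has probability at least $\gamma^{2b_0}/2$. □

Let $\pi$ be invariant for $\theta$. The flow out of $\mathcal C_0\cup\mathcal C_1$ is $O(\eta)$, and by Lemma 3 the expected time needed to return is bounded. The other states consequently have total mass $O(\eta)$. Every limit point of the stationary process has the form $\lambda_0O_0+\lambda_1O_1$.

Let $f$ be the probability of absorption in $\mathcal C_1$ under $\theta^0$. Regarding the rows as transition operators, we have $\theta^0f=f$, and so

$$\pi(\theta f-\theta^0f)=0.$$

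States outside $\mathcal C_0\cup\mathcal C_1$ contribute $o(\eta)$ to this identity. Since $f$ is constant on each class, states inside contribute only through errors.

Exactness forces $s_*$ to end in $1^L$. Hence the states of $\mathcal C_i$ with leaf $s_*$ are those preceding the last letter of a block, and they have $O_i$-probability $1/\ell_i$. Dividing by $\eta$ and applying Lemma 3, we obtain

$$r\lambda_0/\ell_0\le\lambda_1/\ell_1.$$

By (2.2), $\lambda_0\le\varepsilon$, so every limit point is within $2\varepsilon$ of $P$. □

## 3. Proof of the hidden drift theorem.

Put $d=\lfloor0.8\log_2n\rfloor$. Let $F$ be the event that all legal words of length at most $d$ are internal. The *age* $\tau$ of a past is the length of its longest legal suffix. It grows by one at a legal step and returns to 1 at an illegal step. The following propositions hold for almost every sample path.

**PROPOSITION 3.** *$\Pi_n(F)\to1$. Conditionally on $F$, the posterior mean of $P_\theta(\tau=j)$ is at most $C(0.7)^j$ for $j\le d+1$.*

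**PROPOSITION 4.** *There is a constant $M$ such that, with posterior probability tending to one, the following holds. From every past of age greater than $d$, the chain makes an illegal step within $M$ steps with probability at least $n^{-0.3}$.*

On the event of Proposition 4, stationarity gives

$$P_\theta(\tau>d)\le Mn^{0.3}P_\theta(\tau=d+1).$$

Since $(0.7)^d\le Cn^{-0.41}$, this tends to zero in posterior probability. On $F$, an observed leaf can be reached only when $\tau>d$. Also $P_\theta(\mathcal W_k)=P_\theta(\tau\ge k)$. Both assertions of the theorem follow.

PROOF OF PROPOSITION 3. The conditional probabilities of the steps lie in $[0.495,0.505]$. For large $n$, therefore, $nQ(w)\ge n^{0.18}$ for legal words of length at most $d+2$. The chain $(S_t,X_t)$ is irreducible and aperiodic, so Proposition A.1 shows that the counts of these words have relative error at most $n^{-0.06}$. In particular,

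$$N_s\le n^{0.22}\quad\text{whenever }|s|\ge d.\tag{3.1}$$

Let $s$ be legal, with steps $v_1,\dots,v_k$, where $0\le k<d$. The probabilities of the step sequences $y\,v_1^k\,y'$ form the $2\times2$ matrix

$$\tfrac12B^{\mathsf T}\Gamma V_{v_1}\Gamma\cdots V_{v_k}\Gamma B.$$

Here $\Gamma$ is the transition matrix of $S$, $B$ is the emission matrix, and $V_v$ is the diagonal matrix of probabilities of step $v$. Their determinants have absolute values $1-2\alpha$, $\delta$ and $(1-\delta^2)/4$.

The conditional covariance of the steps before and after $s$ is the determinant of the displayed matrix divided by $\mathrm{Prob}(v_1^k)^2$. Its absolute value is therefore at least

$$C^{-1}\Big((1-2\alpha)\frac{1-\delta}{1+\delta}\Big)^k\ge C^{-1}(0.96)^d\ge C^{-1}n^{-0.05}.$$

The empirical covariance differs from this by $O(n^{-0.06})$. Pinsker's inequality now gives

$$\log\frac{\prod_c\mathrm{ML}(cs)}{\mathrm{ML}(s)}\ge C^{-1}n^{0.08}.$$

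This also holds for the empty word, since successive letters are dependent. Compare each tree having $s$ as a leaf with the tree obtained by splitting $s$ once. By (A.1), the posterior probability that $s$ is a leaf is at most $n^C\exp(-n^{0.08}/C)$. Summing over $s$ proves that $\Pi_n(F)\to1$.

Condition on $F$. The likelihood does not involve illegal nodes. Hence the subtrees rooted at illegal words $cs$, with $s$ legal and $|s|\le d$, are independent and have their prior laws, together with their rows. We have

$$P_\theta(\tau=j)\le\sum_{c,w}\ \sup_y\prod_{i=1}^{j-1}\theta(w_{i+1}|y\,c\,w_1^i),$$

where $w\in\mathcal W_j$, the word $cw_1$ is illegal, and $y$ ranges over infinite pasts. The $i$th factor uses the subtree at $cw_1^i$, so different factors use independent subtrees.

Choose $K$ so that a prior tree has more than $K$ leaves with probability at most $0.01$. Bound the factors coming from such subtrees by 1. As $y$ varies, the leaves used in the remaining subtrees form at most $jK$ tuples, one for each leaf of their common refinement. For each tuple the factors are independent, with mean $1/m$. The expected supremum is thus at most $jK(0.01+1/m)^{j-1}$. There are at most $m^22^{j-1}$ pairs $(c,w)$, and $2(0.01+1/m)<0.7$. □

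PROOF OF PROPOSITION 4. The sample has at most $n^2$ distinct subwords. The rest of the tree consists of at most $mn^2$ subtrees with the prior law. A critical or subcritical branching tree with bounded offspring has more than $t$ leaves with probability $O(t^{-1/2})$. Taking $t=n^5$, we find that $|T|\le n^8$ with posterior probability tending to one. Fix such a tree in $F$.

Call a leaf of length greater than $d$ *tight* if its probability of repeating the last letter is less than $n^{-0.3}$. That probability has law Beta$(a,N_s+(m-1)a)$. By (3.1), such leaves are tight independently, each with probability at most $Cn^{-0.08a}$. Choose $M$ with $0.08aM>9$.

For fixed appended letters, each of $M$ successive leaves is determined from the initial past by a tree with at most $|T|$ leaves. There are consequently at most $Mm^M|T|$ tuples of $M$ successive leaves. With probability tending to one, none consists of $M$ distinct tight leaves.

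A leaf that repeats within such a tuple lies on a periodic past of period less than $M$. There are at most $m^M$ leaves of this kind, and with probability tending to one none is tight.

Starting at an age greater than $d$, every legal continuation uses leaves longer than $d$. One of its first $M$ leaves is therefore not tight. The chain either makes an illegal step before reaching such a leaf, or makes one there with probability at least $n^{-0.3}$. □

## 4. Proof of the consistency theorem.

A positive source $Q$ with exponential memory is the unique stationary law with its conditional probabilities $g$, and it is exponentially $\psi$-mixing. It also satisfies $Q(cs)\ge Q(s)/C$ for all letters $c$ and words $s$; see [2].

Fix a small $\beta>0$, and call $s$ *frequent* if $nQ(s)\ge n^{4\beta}$. Let $B_s$ be the ball of radius $n^{-\beta/2}$ about $Q(\cdot|s)$. By Proposition A.1, eventually almost surely, the empirical rows of all frequent words are within $Cn^{-\beta}$ of these centers. By Chernoff bounds for the beta law, each of their posterior rows then lies outside $B_s$ with probability at most $C\exp(-n^{3\beta}/C)$.

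**PROPOSITION 5.** *Almost surely, all leaves of $\hat T$ are eventually frequent, and the posterior probability that all leaves are frequent tends to one.*

Granting this, the rows at all leaves are uniformly close to $Q(\cdot|s)$. Proposition A.2 excludes any fixed leaf on which $g$ is not constant, and $g$ is nearly constant on long leaves. The fitted transition function therefore converges uniformly to $g$, in the Bayesian case in posterior probability. Every weak limit of its stationary laws is stationary for $g$, and so equals $Q$.

PROOF OF PROPOSITION 5. Let $\mathcal U$ consist of the words $u$ with $nQ(u)<n^{5\beta}$ that have no proper suffix with this property. Then $|\mathcal U|\le n$, and eventually $N_u\le2n^{5\beta}$ for all $u\in\mathcal U$. There is an $h\ge C^{-1}\log n$ such that all nodes at most $h$ levels below $\mathcal U$ are frequent. It suffices to exclude subtrees of depth at least $h$ rooted in $\mathcal U$.

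Let $q_u$ be the product of the probabilities $Q(x_{t+1}|x_1^t)$ over the letters following $u$. Positivity gives $|u|\ge(1-5\beta)\log n/\log(1/\min g)$. Thus $n^{5\beta}\lambda^{|u|}\le1$ if $\beta$ is small. Evaluating the likelihood at the row $Q(\cdot|u)$, and using (A.1), we get

$$\mathrm{ML}(u)\ge q_u/C,\qquad \mathrm{KT}(u)\ge n^{-C}q_u.\tag{4.1}$$

For a subtree $S$ at $u$, define $\mathrm{ML}_S$ and $\mathrm{KT}_S$ from the letters following $u$. The likelihood ratio $\mathrm{KT}_S/q_u$ has mean one. As in Barron's argument [1], Markov's inequality and the Borel–Cantelli lemma give $\mathrm{KT}_S/q_u\le n^38^{|S|}$ for all $u$ and $S$, eventually almost surely. For a subtree of $\hat T$, (A.1) and (4.1) then imply

$$\kappa(|S|-1)\log n\le\log\frac{\mathrm{ML}_S}{\mathrm{ML}(u)}\le C\log n+|S|(5\beta C_0\log n+C).$$

If $5\beta C_0<\kappa$, then $|S|$ is bounded. This proves the first assertion.

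For the second, let $\mathrm{KT}'(s)$ be the mixture likelihood under the prior conditioned on $B_s$. For frequent $s$, this ball has prior mass $O(n^{-\beta/2})$ and posterior mass at least $1/2$. Therefore $\mathrm{KT}(s)\le\zeta\,\mathrm{KT}'(s)$, where $\zeta=Cn^{-\beta/2}$.

Let $\nu(S)$ count the leaves of $S$ at depth less than $h$, and define $\mathrm{KT}'_S$ by using $\mathrm{KT}'$ at those leaves. Compare each subtree with the one consisting of $u$ alone. By (4.1), the posterior probability of a subtree of depth at least $h$ at $u$ is at most

$$n^C\sum_{S:\ \mathrm{depth}(S)\ge h}p_S\,\zeta^{\nu(S)}\,\mathrm{KT}'_S/q_u.\tag{4.2}$$

Each ratio $\mathrm{KT}'_S/q_u$ again has mean one.

Let $\phi_i$ be the prior mean of $\zeta$ raised to the number of leaves at depth less than $i$. Then $\phi_0=1$ and

$$\phi_i=(1-\rho)\zeta+\rho\phi_{i-1}^m\le\zeta+\phi_{i-1}/2,$$

so $\phi_i\le2\zeta+2^{-i}$. A tree in (4.2) contains a path of any fixed length $j\le h$, with at least $j$ subtrees hanging off it. Summing over these paths gives

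$$\sum_{S:\ \mathrm{depth}(S)\ge h}p_S\zeta^{\nu(S)}\le(m\rho)^j(2\zeta+2^{j-h})^j.$$

Since $j$ is arbitrary, the mean of (4.2) decreases faster than every power of $n$. Sum over $u$, and apply Markov's inequality and the Borel–Cantelli lemma. □

## 5. Proof of the closure theorem.

The fitted chain has a unique stationary law. Indeed, as in Lemma 3, from any state one can keep extending the longest suffix that occurs in the cyclic sample, and the states occurring in that sample communicate.

If $s$ is a leaf of the closure, then $sb$ is not internal, so $s$ and $b$ determine the next leaf. The leaves therefore form a Markov chain, and their cyclic frequencies are invariant for it. It follows that $\bar P_n(wb)$ equals the cyclic frequency of $wb$ whenever $w$ is a leaf. By summation, the same holds whenever $w$ is internal.

We show by induction on length that $\bar P_n(w)\to Q(w)$. Suppose that this holds for $w$, and consider $wb$. We may assume that $Q(w)>0$. Along the $n$ for which $w$ is internal, the ergodic theorem gives the conclusion.

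For the remaining $n$, the word $w$ ends in a leaf $s$ of the closure, and $s$ ends in a leaf $s'$ of $\hat T$. For large $n$, Proposition A.2 forces $Q(b|s')=Q(b|s)=Q(b|w)$. Hence

$$\bar P_n(wb)=\bar P_n(w)\big(Q(b|s)+o(1)\big)\to Q(wb).\qquad\square$$

## APPENDIX

Stirling's formula gives the standard bound

$$\mathrm{KT}(s)\le\mathrm{ML}(s)\le(1+N_s)^{C_0}\,\mathrm{KT}(s),\tag{A.1}$$

where $C_0$ depends only on $a$ and $m$. The next result is a variant of the typicality theorem of [4]. Exponential $\psi$-mixing means that conditioning on the past changes the probability of any event beginning $t$ steps later by a factor $1+O(\lambda_1^t)$, for some $\lambda_1<1$.

**PROPOSITION A.1.** *Let $Q$ be exponentially $\psi$-mixing, suppose that $\max_{|w|=k}Q(w)$ decreases exponentially, and let $0<\beta<1/3$. Eventually almost surely,*

$$\Big|\frac{N(w)}{nQ(w)}-1\Big|\le n^{-\beta}\quad\text{whenever }nQ(w)\ge n^{3\beta}.$$

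PROOF. These words have length $O(\log n)$, and there are $O(n\log n)$ of them. Divide the starting positions into residue classes modulo $\lceil\log^2n\rceil$. Within a class, each occurrence indicator has conditional mean $Q(w)(1+O(1/n))$ given its predecessors. By binomial domination, a relative deviation exceeding $n^{-\beta}/2$ in that class has probability at most $2\exp(-n^\beta/(C\log^2n))$. This is summable over classes, words and $n$. □

The final result is the usual argument against underfitting; compare [5].

**PROPOSITION A.2.** *Let $Q$ be ergodic, and suppose that $Q(\cdot|vs)\ne Q(\cdot|s)$ for some $v$ with $Q(vs)>0$. Almost surely, $s$ is eventually not a leaf of $\hat T$, and under a branching prior its posterior probability of being a leaf tends to zero.*

PROOF. Replace the leaf $s$ by the full subtree of depth $|v|$. By the ergodic theorem and strict concavity of entropy, $\log\mathrm{ML}$ increases by order $n$. The penalty and the correction in (A.1) change by $O(\log n)$, and the prior weight changes by a constant factor. These bounds do not depend on the rest of the tree. □

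## REFERENCES

[1] BARRON, A. (1985). Logically smooth density estimation. Ph.D. dissertation, Stanford Univ.

[2] BOWEN, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Math. **470**. Springer, Berlin.

[3] BÜHLMANN, P. and WYNER, A. J. (1999). Variable length Markov chains. *Ann. Statist.* **27** 480–513.

[4] CSISZÁR, I. and SHIELDS, P. C. (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* **28** 1601–1619.

[5] CSISZÁR, I. and TALATA, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* **52** 1007–1016.

[6] DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[7] FERRARI, F. and WYNER, A. (2003). Estimation of general stationary processes by variable length Markov chains. *Scand. J. Statist.* **30** 459–480.

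[8] FREEDMAN, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

[9] GARIVIER, A. (2006). Consistency of the unlimited BIC context tree estimator. *IEEE Trans. Inform. Theory* **52** 4630–4635.

[10] KONTOYIANNIS, I. (2022). Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications. arXiv:2211.02676.

[11] KONTOYIANNIS, I., MERTZANIS, L., PANOTOPOULOU, A., PAPAGEORGIOU, I. and SKOULARIDOU, M. (2022). Bayesian context trees: Modelling and exact inference for discrete time series. *J. Roy. Statist. Soc. Ser. B* **84** 1287–1323.

[12] MARTÍN, A., SEROUSSI, G. and WEINBERGER, M. J. (2004). Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory* **50** 1442–1468.

[13] ORNSTEIN, D. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

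[14] PAPAGEORGIOU, I. and KONTOYIANNIS, I. (2022). Posterior representations for Bayesian context trees: Sampling, estimation and convergence. arXiv:2202.02239.

[15] PARTHASARATHY, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5** 648–656.

[16] RISSANEN, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* **29** 656–664.

[17] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[18] SHIELDS, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths.* Amer. Math. Soc., Providence, RI.

[19] WILLEMS, F. M. J. (1998). The context-tree weighting method: Extensions. *IEEE Trans. Inform. Theory* **44** 792–798.

[20] WILLEMS, F. M. J., SHTARKOV, Y. M. and TJALKENS, T. J. (1995). The context-tree weighting method: Basic properties. *IEEE Trans. Inform. Theory* **41** 653–664.
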